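\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{support}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}
\newtheorem{procedure}{Procedure}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\hp}{\widehat{p}}

\title{Testing for a Common Change in Short Stationary Panels:\\
An Unknown Error Law Costs One Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test for a common change in the means of many independent panels of fixed
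length $T\geq3$. A ratio type statistic with a sign bootstrap is shown to keep its
asymptotic level uniformly over all strictly stationary errors. No moments, mixing
conditions or change point estimate are needed. The test is consistent for every
error law and every change point, also when the changes cancel on average. For
Gaussian errors with arbitrary nonsingular autocorrelation, we determine exactly
which alternatives a uniformly valid test can detect. They are the ones that an
oracle, who knows the error law, the change point and the distribution of the
changes, can detect after the first or the last period has been deleted. Our test
attains this limit for bounded changes, attains its exact constant for sparse
changes, and is within a logarithmic factor of it in all other cases.
\end{abstract}

\section{Introduction}\label{sec:intro}

We observe $N$ independent panels at the same $T$ time points and ask whether their
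means jump at a common unknown time $\tau$. The jump $\delta_i$ may vary with the
panel $i$. The length $T$ is fixed, $N$ tends to infinity, and the serial dependence
is unknown.

Pe\v{s}tov\'a and Pe\v{s}ta \cite{PP15} proposed a ratio type test for this problem.
For identically distributed, weakly stationary error vectors they found its null
limit, and they proved consistency when $\tau\leq T-3$ and
\begin{equation}\label{old}
\frac{1}{\sqrt N}\Big|\sum_{i=1}^N\delta_i\Big|\to\infty .
\end{equation}
Their bootstrap requires fourth moments and a consistent estimate of $\tau$. Later
work treats CUSUM statistics \cite{PP16}, dependent and non-stationary panels, and
changes next to the end points \cite{MPP18,MPP20}. These tests are built from sums
over the panels, so they do not react to changes that cancel. Regression panels with
fixed $T$ are studied in \cite{AHHHW19}. The tests of \cite{HH12,WZLF26} handle
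changes of either sign under serial dependence, but they need $T\to\infty$.

The optimality results known to us use more information about the errors. Minimax
rates are given in \cite{LGS21} for Gaussian errors and in \cite{LCWY23} under tail
or moment bounds. Exact constants for sparse changes in independent Gaussian noise
are given in \cite{CW15,HHCC21}, building on \cite{Ing97,DJ04}. In related sparse
problems, an unknown error law costs nothing to first order if the errors are
symmetric \cite{AW13}, if there is a control sample \cite{Huang20}, or if all
entries are iid and $T$ grows \cite{SCAH20}.

We require validity under stationarity alone and obtain three results.
\begin{enumerate}
\item One bootstrap test keeps its level uniformly over all independent strictly
stationary panels. It is consistent for every $\tau<T$ and every error law, under a
condition that allows cancellation (Theorems~\ref{thm:null}--\ref{thm:boot}).
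\item At Gaussian errors we give a necessary and sufficient condition for
detectability, for every sequence of distributions of the changes
(Theorem~\ref{thm:period}). Here an unknown error law does have a cost, namely one
observation per panel. This moves the sparse detection boundary, and our test
attains the new boundary (Corollary~\ref{cor:sparse}).
\item Under the weak stationarity and fourth moments assumed for the bootstrap in
\cite{PP15}, a variant has exact asymptotic size and is consistent under \eqref{old}
for every $\tau<T$. It keeps all our consistency results at Gaussian errors
(Theorem~\ref{thm:weak}).
\end{enumerate}

Our statistic combines known ideas. Distributions are compared across the periods of
a short panel in \cite{Ghanem17}, half-spaces are used with the bootstrap in
\cite{BM86}, and the weight is a Chibisov--O'Reilly version of the higher criticism
weight \cite{DJ04,Huang20}. The main new tool is the construction of a stationary
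law close to a given alternative (Theorem~\ref{sup:near}).

\subsection{Motivation}

The application in \cite{PP15} is to yearly claim amounts of insurance companies. A
new regulation may move business from some companies to others and leave the total
unchanged. It may also affect only a few companies. Condition \eqref{old} can fail in
both situations. Moreover, claims are heavy tailed, and ten years of data say little
about the dependence within one company. It is therefore useful to know what can be
detected without a model for the errors.

\section{Panel change point model}\label{sec:model}

Let $T\geq3$ and
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\one\{t>\tau\}+\eps_{i,t},\qquad 1\leq i\leq N,\ 1\leq t\leq T .
\end{equation}
The levels $\mu_i$ are arbitrary constants. The changes $\delta_i$ are independent
random variables, independent of the errors, whose laws may depend on $i$ and $N$.
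Nonrandom changes are a special case. We write $G_N$ for the average of the laws of
$\delta_1,\ldots,\delta_N$. The hypotheses are
\[
H_0:\ \tau=T\qquad\text{and}\qquad H_1:\ \tau<T,\quad G_N(\{0\})<1 .
\]

\begin{assump}\label{A1}
The vectors $[\eps_{i,1},\ldots,\eps_{i,T}]^\top$ are independent, and each is a
section of a strictly stationary sequence. Their laws may depend on $i$ and $N$.
\end{assump}

Nothing more is needed for the level of the test. For limit distributions and power
we also use the next assumption, and for optimality the one after it.

\begin{assump}\label{A2}
The error vectors have a common law, which does not depend on $N$.
\end{assump}

\begin{assump}\label{A3}
This common law is a nonsingular normal distribution.
\end{assump}

Assumption~\ref{A1} covers the stationary autoregressive and GARCH errors considered
in \cite{PP15}, as well as errors without a mean. Neither strict nor weak
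stationarity implies the other. We treat weak stationarity in
Subsection~\ref{subsec:weak}.

\section{Test statistic and asymptotic results}\label{sec:stat}

Put $d=T-2$ and $D_{i,t}=Y_{i,t+1}-Y_{i,t}$. Each panel has a \emph{left} and a
\emph{right window} of increments,
\[
L_i=[D_{i,1},\ldots,D_{i,d}]^\top,\qquad R_i=[D_{i,2},\ldots,D_{i,d+1}]^\top .
\]
Under $H_0$ they have the same law. Let $\widehat Q_L,\widehat Q_R$ be the empirical
distributions of the $L_i$ and of the $R_i$, and let $Q_L,Q_R$ be their
expectations. Put $\hp=(\widehat Q_L+\widehat Q_R)/2$ and $p=(Q_L+Q_R)/2$. Under
Assumption~\ref{A2}, $\pi$ denotes the law of a window when there is no change.

Let $\cA$ be the family of closed half-spaces of $\R^d$ with rational coefficients.
Our \emph{ratio type statistic} is
\[
\cS_N=\sup_{A\in\cA}\frac{|U_N(A)|}{w(\hp(A))},\qquad
U_N(A)=\frac1{\sqrt N}\sum_{i=1}^Nk_i(A),\qquad k_i(A)=\one_A(L_i)-\one_A(R_i).
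\]
Here $w(x)=\sqrt x\,(2-\log x)$, which increases from $w(0)=0$ to $w(1)=2$, and
$0/0=0$. Every open or closed half-space is a pointwise limit of members of $\cA$.
Taking the supremum over all half-spaces therefore gives the same value.

\begin{theorem}[Under null]\label{thm:null}
Under $H_0$ and Assumptions~\ref{A1} and~\ref{A2}, $\cS_N$ converges in distribution
to
\[
\cS=\sup_{A\in\cA}\frac{|\mathbb G(A)|}{w(\pi(A))}<\infty ,
\]
where $\mathbb G$ is a centered Gaussian process with covariance $\E k_1(A)k_1(B)$.
If $\prob[L_1\neq R_1]>0$, then $\cS$ has a continuous distribution function.
\end{theorem}

The last condition only excludes errors that are almost surely affine in $t$.

We measure the size of the changes in two ways. With
$\psi(x)=\max\{-1,\min\{x,1\}\}$, let
\[
m(G)=\Big|\int\psi\ud G\Big|+\int\psi^2\ud G .
\]
With the Hellinger distance $H$, defined for finite measures by
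$H^2(M,M')=\int(\sqrt{\mathrm dM}-\sqrt{\mathrm dM'})^2$, let
\[
h_N=\max\{H(Q_L,\pi),H(Q_R,\pi)\}.
\]

\begin{theorem}[Under alternative]\label{thm:alt}
Let $1\leq\tau\leq T-1$ and let Assumptions~\ref{A1} and~\ref{A2} hold. Then
$\cS_N\to\infty$ in probability in each of the following cases.
\begin{itemize}
\item[(a)] $\sqrt N\,m(G_N)\to\infty$.
\item[(b)] The changes are nonrandom, $\E|\eps_{1,2}-\eps_{1,1}|^{2+\nu}<\infty$ for
some $\nu>0$, and
\[
\frac{|\sum_i\delta_i|}{\sqrt N+\max_i|\delta_i|\log^2N}\to\infty .
\]
\item[(c)] Assumption~\ref{A3} holds and $Nh_N^2/\log^5N\to\infty$.
\end{itemize}
\end{theorem}

Case (a) puts no restriction on the stationary error law. For bounded nonrandom
changes it reads $N^{-1/2}(|\sum_i\delta_i|+\sum_i\delta_i^2)\to\infty$, which is
strictly weaker than \eqref{old}. Case (b) reduces to \eqref{old} whenever
$\max_i|\delta_i|=O(\sqrt N/\log^2N)$. Case (c) reaches changes of size
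$\sqrt{\log N}$ in far fewer than $\sqrt N$ panels.

\section{Bootstrap and hypothesis testing}\label{sec:boot}

Let $\xi_1,\ldots,\xi_N$ be independent uniform signs, independent of the data, and
put
\[
\cS_N^*=\sup_{A\in\cA}\frac{|U_N^*(A)|}{w(\hp(A))},\qquad
U_N^*(A)=\frac1{\sqrt N}\sum_{i=1}^N\xi_ik_i(A).
\]
We write $\prob^*$ and $\E^*$ for probability and expectation given the data. A
negative sign swaps the two windows of a panel. The pair $(L_i,R_i)$ is in general
not exchangeable, so this is not an exact permutation test.

\begin{procedure}[The test $\varphi_N$ at level $\alpha\in(0,1)$]\label{proc}
\leavevmode
\begin{enumerate}
\item Form the windows and compute $\cS_N$.
\item Compute $c_N^*=\inf\{x:\prob^*[\cS_N^*\leq x]\geq1-\alpha\}$.
\item Reject $H_0$ if $\cS_N>c_N^*+\eta_N$, where $\eta_N=(\log N)^{-1/3}$.
\end{enumerate}
\end{procedure}

The margin $\eta_N$ plays the role of the uniformity factor in \cite{AS13}. Any
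sequence with $\eta_N\to0$ and $\eta_N\sqrt{\log N}\to\infty$ may be used.

\subsection{Validity of the sign bootstrap}

The \emph{worst-case size} of a test is the supremum of its rejection probability
under $H_0$ over all levels $\mu_i$ and all errors satisfying Assumption~\ref{A1}.

\begin{theorem}[Bootstrap justification]\label{thm:boot}
\leavevmode
\begin{itemize}
\item[(i)] For all data, $c_N^*$ is at most a constant depending only on $\alpha$ and
$T$. Hence $\varphi_N$ is consistent in each case of Theorem~\ref{thm:alt}.
\item[(ii)] The worst-case size of $\varphi_N$ is at most $\alpha+o(1)$.
\item[(iii)] Under $H_0$, Assumptions~\ref{A1} and~\ref{A2}, and
$\prob[L_1\neq R_1]>0$, the rejection probability tends to $\alpha$. This also holds
with $\eta_N=0$.
\end{itemize}
\end{theorem}

\subsection{Weakly stationary errors}\label{subsec:weak}

No useful test has property (ii) over all weakly stationary errors. This follows from
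the argument of Bahadur and Savage \cite{BS56}. Let $M$ be any law on $\R^T$ with
finite second moments, for instance that of a panel with a random change. For every
$\eta\in(0,1)$ there is a normal law $M'$ such that $(1-\eta)M+\eta M'$ has mean zero
and covariance a large multiple of the identity. Letting $\eta\to0$ shows that the
power at $M$ is at most the supremum of the size over weakly stationary errors.

Validity at each fixed law, which is what \cite{PP15} provides, can be retained. Put
$V_t=\sum_iD_{i,t}^2$ and define a test $\widetilde\varphi_N$ in three steps.
\begin{enumerate}
\item Reject if $\max_tV_t>(1+N^{-1/2}\log N)\min_tV_t$.
\item Otherwise, if $\cS_N\leq N^{1/3}$, follow $\varphi_N$.
\item Otherwise, reject if $\max_t|\sum_iD_{i,t}|$ exceeds the conditional
$(1-\alpha)$-quantile of $\max_t|\sum_i\xi_iD_{i,t}|$.
\end{enumerate}

\begin{theorem}[Weak stationarity]\label{thm:weak}
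Let the error vectors be iid with a fixed, centered, weakly stationary law that has
finite fourth moments and $\Var(\eps_{1,2}-\eps_{1,1})>0$. Let the changes be
nonrandom. Under $H_0$ the rejection probability of $\widetilde\varphi_N$ tends to
$\alpha$. Under \eqref{old} the test is consistent for every $\tau<T$. Under
Assumption~\ref{A3} it is also consistent whenever $\varphi_N$ is.
\end{theorem}

\section{Detection boundary}\label{sec:opt}

Fix $\tau<T$ and the true error law. By the power of a test we mean the infimum of
its rejection probability over the levels $\mu_i$. Call a sequence $(G_N)$
\emph{detectable} if there are tests whose worst-case size tends to zero and whose
power tends to one when the $\delta_i$ are iid with law $G_N$. These tests may depend
on $\tau$, on $G_N$ and on the true error law.

\begin{theorem}[The cost of one period]\label{thm:period}
Let Assumptions~\ref{A1}--\ref{A3} hold and let the $\delta_i$ be iid with an
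arbitrary law $G_N$.
\begin{itemize}
\item[(i)] The sequence $(G_N)$ is detectable if and only if $Nh_N^2\to\infty$.
\item[(ii)] If $Nh_N^2\to0$, the power of any test exceeds its worst-case size by at
most $o(1)$.
\end{itemize}
Instead of Assumption~\ref{A3}, suppose that the errors are iid in time with a
positive density and that $G_N(\{0\})\geq1/2$. Then (ii) and the necessity in (i)
still hold, and the sufficiency holds for $\tau\in\{1,T-1\}$.
\end{theorem}

Consider an oracle who knows the error law, $\tau$ and $G_N$, but not the levels. If
the last period is deleted, the oracle tests $\pi^{\otimes N}$ against
$Q_L^{\otimes N}$, and succeeds exactly when $NH^2(Q_L,\pi)\to\infty$. If the first
period is deleted, $Q_R$ replaces $Q_L$. So (i) says that $T$ periods with an unknown
stationary law are worth as much as the better $T-1$ consecutive periods with a known
law. By Theorem~\ref{thm:alt}(c), the single test $\varphi_N$ is within a factor
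$\log^5N$ of this condition for every $(G_N)$.

Under Assumption~\ref{A3}, $h_N$ is explicit. Let $\Gamma$ be the covariance matrix
of $\pi$, and put
\[
a^2=\max\{(\Gamma^{-1})_{j,j}:\ j\in\{\tau-1,\tau\}\cap\{1,\ldots,d\}\}.
\]
Let $\Phi_s$ be the law of $Z+s\delta$ for independent $Z\sim\mathsf N(0,1)$ and
$\delta\sim G_N$. We show in Appendix~\ref{app:proofs} that
\begin{equation}\label{hformula}
h_N=H(\Phi_a,\Phi_0).
\end{equation}

\begin{corollary}[Bounded changes]\label{cor:bounded}
Let Assumptions~\ref{A1}--\ref{A3} hold and let all $G_N$ be supported in one bounded
interval. Then $(G_N)$ is detectable if and only if $\sqrt N\,m(G_N)\to\infty$. Thus
$\varphi_N$ is consistent against every detectable sequence of this kind.
\end{corollary}

For $1/2<\beta<1$ and $r>0$, let $\mathcal D_N(\beta,r)$ be the set of nonrandom
vectors of changes with $|\delta_i|\geq\sqrt{2r\log N}$ for at least $N^{1-\beta}$
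indices. The Ingster--Donoho--Jin function is
\[
\rho^*(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\leq3/4,\\
(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
\]

\begin{corollary}[Sparse changes]\label{cor:sparse}
Let Assumptions~\ref{A1}--\ref{A3} hold. If $a^2r>\rho^*(\beta)$, the power of
$\varphi_N$ tends to one uniformly over $\mathcal D_N(\beta,r)$. If
$a^2r<\rho^*(\beta)$, the infimum of the power of any test over
$\mathcal D_N(\beta,r)$ exceeds its worst-case size by at most $o(1)$.
\end{corollary}

For example, take iid $\mathsf N(0,\sigma^2)$ errors and $k=\min\{\tau,T-\tau\}$. Then
\[
a^2=\frac{k(T-1-k)}{(T-1)\sigma^2}.
\]
If the error law is known, the results of \cite{Ing97,DJ04} give the same boundary
with the strictly larger constant $k(T-k)/(T\sigma^2)$. For $T=3$, the squared changes
must be one third larger when the law is unknown.

\section{Conclusions}

For independent panels of fixed length, strict stationarity suffices for a uniformly
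valid test of a common change in means. The test handles every change point and
changes of both signs, and it needs no preliminary estimate. At Gaussian errors, the
unavoidable price of this validity is one period. The price leaves the detection rate
for bounded changes intact, but it alters the constant for sparse changes.

\subsection{Discussion}

We do not claim that the factor $\log^5N$ in Theorem~\ref{thm:alt}(c) is the best
possible. For interior change points, the equivalence in Theorem~\ref{thm:period} is
proved only at Gaussian errors. Dependence between panels, which
\cite{MPP18,MPP20} allow, is not covered.

Our results are asymptotic, and we report no simulations. The statistic is a maximum
over at most $(2N+1)^{T-1}$ subsets of the windows, which is expensive unless $T$ is
small. One may use only the half-spaces defined by a single coordinate. The proofs of
Theorems~\ref{thm:null}, \ref{thm:alt}(a),(b) and the level statements of
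Theorem~\ref{thm:boot} then apply unchanged, but the proof of
Theorem~\ref{thm:alt}(c) does not.

\appendix

\section{Supporting Theorems}\label{app:support}

The letter $C$ denotes constants that may change from line to line. In
Theorems~\ref{sup:dev} and~\ref{sup:comp} and their proofs they depend only on $T$.
Elsewhere they may also depend on the fixed error law, but never on $N$ or $G_N$. We
use five standard facts.

\begin{itemize}
\item[(F1)] Half-spaces of $\R^d$ cut at most $(n+1)^{d+1}$ subsets from $n$ points.
For any probability $\nu$ and $0<s\leq1$, a family of half-spaces with
$\nu(A\triangle B)>s$ for all distinct members has at most $(C/s)^C$ elements.
Half-spaces form a Donsker class for every law \cite[Sections 2.5, 2.6]{VW96}.
\item[(F2)] Let $V\subset\R^N$ be finite, contain $0$, and have Euclidean covering
numbers $\mathcal N(s)$. With probability at least $1-2e^{-u^2}$,
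\[
\max_{v\in V}\Big|\sum_i\xi_iv_i\Big|\leq
C\Big(\int_0^\infty\sqrt{\log\mathcal N(s)}\ud s+u\operatorname{diam}V\Big);
\]
see \cite[Theorem 8.1.6]{Ver18}.
\item[(F3)] For jointly normal vectors $W,W'$, the maximal correlation between
square integrable functions of $W$ and of $W'$ equals that between linear functions
\cite{KR60}. It is below one if $(W,W')$ is nonsingular.
\item[(F4)] (Wiener's lemma.) Let $f,q\in L^1(\R)$. If the Fourier transform of $f$
has compact support and that of $q$ has no zero there, then $f=q*g$ for some
$g\in L^1(\R)$ \cite[Chapter VIII]{Kat04}.
\item[(F5)] A centered Gaussian measure on a separable Banach space is log-concave
and gives positive mass to every ball around the origin \cite{Bog98}.
\end{itemize}

\begin{support}[Deviation bounds]\label{sup:dev}
(i) Let the panels be independent. With probability at least $1-2/N$,
\[
\Big|\sqrt{\widehat Q_L(B)}-\sqrt{Q_L(B)}\Big|
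+\Big|\sqrt{\widehat Q_R(B)}-\sqrt{Q_R(B)}\Big|\leq C\sqrt{\frac{\log N}N}
\]
for all $B\in\cA$ and all symmetric differences $B$ of two members of $\cA$.

(ii) Let $W^*=\sup_{A\in\cA}|U_N^*(A)|/\sqrt{\hp(A)(2-\log\hp(A))}$. For all data and
all $x\geq1$, we have $\prob^*[W^*>Cx]\leq4e^{-x^2}$.
\end{support}

For $\cB\subset\cA$, let $\cS_N(\cB)$ and $\cS_N^*(\cB)$ be the suprema restricted to
$\cB$. An empty supremum is zero.

\begin{support}[Bootstrap comparison]\label{sup:comp}
There are $r_N=C/\sqrt{\log N}$ and $\gamma_N\to0$, depending only on $N$ and $T$,
with the following property. Let the panels be independent, and let $L_i$ and $R_i$
have the same law for each $i$. For every nonrandom $\cB\subset\cA$ and $x\in\R$,
with probability at least $1-\gamma_N$,
\[
\prob[\cS_N(\cB)\leq x-r_N]-\gamma_N\leq\prob^*[\cS_N^*(\cB)\leq x]
\leq\prob[\cS_N(\cB)\leq x+r_N]+\gamma_N .
\]
\end{support}

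\begin{support}[Deconvolution inequality]\label{sup:dec}
Let $\zeta$ be any real random variable. For $\delta\sim G$ independent of $\zeta$,
put $\Delta(y)=\prob[\zeta+\delta>y]-\prob[\zeta>y]$. Then
$m(G)\leq C\sup_y|\Delta(y)|$, where $C$ depends only on the law of $\zeta$.
\end{support}

For $x\in\R^{d+1}$, let $x_L$ and $x_R$ be its first and its last $d$ coordinates. For
a finite signed measure $M$ on $\R^{d+1}$, let $M_L,M_R$ be the corresponding
marginals and $\partial M=M_L-M_R$. We write $\|M\|$ for the total mass of $|M|$.

\begin{support}[A nearby stationary law]\label{sup:near}
Let $P$ be a probability on $\R^{d+1}$ with $P_L=P_R=\pi$ and
\begin{equation}\label{poincare}
\Var_\pi f\leq K\int(f(x_L)-f(x_R))^2\ud P(x)\qquad\text{for all }f\in L^2(\pi).
\end{equation}
Let $Q$ be a probability with density $\ell$ with respect to $P$, and put
\[
\kappa^2=H^2(Q_L,\pi)+H^2(Q_R,\pi)+P(\ell<1/2).
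\]
For every $\eta>0$ there is a strictly stationary real sequence whose first $d+1$
increments have a law $S$ with $H(Q,S)\leq C\kappa+\eta$. The constant $C$ depends
only on $K$ and $d$.
\end{support}

\section{Proofs}\label{app:proofs}

We first collect some facts about Gaussian errors. The density of $\Phi_s$ with
respect to $\Phi_0$ is
\[
\ell_s(z)=\int e^{sxz-s^2x^2/2}\ud G_N(x).
\]
It is finite and convex, and $\ell_s(0)\leq1$. Use $e^y\geq1+y$ for $|x|\leq1$ and
$e^y\geq0$ for $|x|>1$. This gives $1-\ell_s(z)\leq C_s(1+|z|)m(G_N)$, and so
\begin{equation}\label{negative}
\int(1-\ell_s)_+^2\ud\Phi_0\leq C_s\,m(G_N)^2 .
\end{equation}
By convexity of $H^2$,
\begin{equation}\label{crude}
H^2(\Phi_s,\Phi_0)\leq\int\min\{s^2x^2/4,\,2\}\ud G_N(x).
\end{equation}
For $|\vartheta|\leq1$, let $\mathcal K_\vartheta$ be the Markov kernel
$z\mapsto\vartheta z+\sqrt{1-\vartheta^2}\,Z'$ with $Z'\sim\mathsf N(0,1)$. It maps
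$\Phi_s$ to $\Phi_{\vartheta s}$. Hence $H(\Phi_s,\Phi_0)$ is nondecreasing in
$s\geq0$.

Equip $\R^d$ with $\langle x,y\rangle=x^\top\Gamma^{-1}y$. Let $u_1,\ldots,u_d$ be the
standard basis, and put $u_0=u_{d+1}=0$. The change adds $\delta_iu_\tau$ to $L_i$ and
$\delta_iu_{\tau-1}$ to $R_i$. A window shifted by $\delta u$, where $u$ has norm
$s>0$, has density $\ell_s(\langle u,x\rangle/s)$ with respect to $\pi$. Under $\pi$
the variable $\langle u,x\rangle/s$ is standard normal. This proves
\eqref{hformula}.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
For $0<\theta<1/2$ let $\cA_\theta=\{A\in\cA:\pi(A)\leq\theta\}$. By (F1), $U_N$
converges weakly to a tight version of $\mathbb G$, and $\sup_A|\hp(A)-\pi(A)|\to0$ in
probability. Thus $\cS_N(\cA\setminus\cA_\theta)$ converges in distribution to the
supremum of $|\mathbb G|/w(\pi)$ over $\cA\setminus\cA_\theta$.

With probability tending to one, $\hp\leq2\theta$ on $\cA_\theta$, and then
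$\cS_N^*(\cA_\theta)\leq W^*/\sqrt{2-\log2\theta}$. Theorems~\ref{sup:dev}(ii)
and~\ref{sup:comp} give
\[
\lim_{\theta\to0}\limsup_{N\to\infty}\prob[\cS_N(\cA_\theta)>x]=0\qquad(x>0).
\]
Apply the central limit theorem to finite subfamilies of $\cA_\theta$. It follows that
$\sup_{\cA_\theta}|\mathbb G|/w(\pi)\to0$ in probability as $\theta\to0$, and almost
surely by monotonicity. Hence $\cS<\infty$, and the stated convergence follows by
letting first $N\to\infty$ and then $\theta\to0$.

The process $\mathbb G/w(\pi)$ is an almost sure uniform limit of tight processes, so
it lies in a separable Banach space. By (F5), the distribution function of $\cS$ is
positive and log-concave on $(0,\infty)$, and so it is continuous there. If
$\prob[L_1\neq R_1]>0$, some $\mathbb G(A)$ has positive variance, because the
countable family $\cA$ separates points. Then there is no atom at zero.
\end{proof}

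\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Put $b_N=\sup_{A\in\cA}\sqrt N|Q_L(A)-Q_R(A)|/w(p(A))$. Suppose that $b_N\to\infty$,
and choose sets $A_N$ along which the ratio diverges. Since $w(p)\geq2\sqrt p$ and
$|Q_L-Q_R|\leq2p$, both $Np(A_N)$ and $|\E U_N(A_N)|/\sqrt{p(A_N)}$ diverge. We have
$\Var U_N(A)\leq2p(A)$ and $\Var\hp(A)\leq p(A)/N$. By Chebyshev's inequality,
$U_N(A_N)/\E U_N(A_N)$ and $\hp(A_N)/p(A_N)$ tend to one in probability. Thus
$\cS_N\to\infty$ in probability.

It remains to prove $b_N\to\infty$. Suppose that $b_N\leq C$ along a subsequence, to
which we restrict $N$. By taking limits, every open or closed half-space satisfies
\begin{equation}\label{pop1}
|Q_L(A)-Q_R(A)|\leq Cw(p(A))/\sqrt N .
\end{equation}
It also satisfies
\begin{equation}\label{pop2}
\big|\sqrt{Q_L(A)}-\sqrt{Q_R(A)}\big|\leq\omega_N:=C\log N/\sqrt N .
\end{equation}
Indeed, this is trivial if $p(A)\leq1/N$. Otherwise divide \eqref{pop1} by
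$\sqrt{Q_L(A)}+\sqrt{Q_R(A)}\geq\sqrt{p(A)}$.

Let $\zeta=\eps_{1,2}-\eps_{1,1}$, let $\delta\sim G_N$ be independent of it, and
define $\Delta$ as in Theorem~\ref{sup:dec}. In coordinate $\min\{\tau,d\}$, one of
$Q_L,Q_R$ has the law of $\zeta+\delta$ as its marginal, and the other has the law of
$\zeta$.

\emph{Case (a).} By \eqref{pop1}, $\sup|\Delta|\leq C/\sqrt N$.
Theorem~\ref{sup:dec} gives
\begin{equation}\label{msmall}
m(G_N)\leq C/\sqrt N ,
\end{equation}
which contradicts (a).

\emph{Case (b).} Let $M=\max_i|\delta_i|$ and $t(y)=\prob[|\zeta|\geq|y|/2]$. For
$y>0$ put $p_0=\prob[\zeta>y]\leq t(y)$ and $p_1=\prob[\zeta+\delta>y]$. If
$p_1\leq4t(y)$, then \eqref{pop1} gives $|\Delta(y)|\leq Cw(t(y))/\sqrt N$. If
$p_1>4t(y)$, then $y<2M$, and \eqref{pop2} gives $|\Delta(y)|\leq p_1\leq4\omega_N^2$.
For $y<0$, argue in the same way with the half-lines $(-\infty,y]$. The moment
condition makes $w(t(y))$ integrable. Therefore
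\[
\Big|\sum_i\delta_i\Big|=N\Big|\int\Delta(y)\ud y\Big|\leq C(\sqrt N+M\log^2N),
\]
which contradicts (b).

\emph{Case (c).} For laws on $\R$ define the metric
$\mathsf d(F,F')=\sup_I|\sqrt{F(I)}-\sqrt{F'(I)}|$, where $I$ runs over half-lines.
Then $\mathsf d\leq H$. The kernel $\mathcal K_\vartheta$ does not increase
$\mathsf d$. To see this, condition on $Z'$. The preimage of a half-line is then a
half-line or a trivial set, and Jensen's inequality applies to the jointly convex
function $(\sqrt x-\sqrt y)^2$.

Let $u$ be the longer of $u_\tau,u_{\tau-1}$, so that its norm is $a$, and let $u'$ be
the other one. Put $\vartheta=\langle u,u'\rangle/a^2$. Since $u'$ is zero or not
parallel to $u$, we have $|\vartheta|<1$. The images of $Q_L,Q_R$ under
$x\mapsto\langle u,x\rangle/a$ are $\Phi_a$ and $\Phi_{\vartheta a}$, in some order. So
\eqref{pop2} gives $\mathsf d(\Phi_a,\Phi_{\vartheta a})\leq\omega_N$. Repeated
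application of $\mathcal K_\vartheta$ and the triangle inequality yield
\[
\mathsf d(\Phi_a,\Phi_{\vartheta^Ja})\leq J\omega_N\qquad(J\geq1).
\]
Choose $J\leq C\log N$ with $|\vartheta|^Ja\leq N^{-2}$. By the symmetry of $\zeta$ and
\eqref{pop2},
\[
G_N([N,\infty))\leq2\prob[\zeta+\delta\geq N]
\leq2\big(\sqrt{\prob[\zeta\geq N]}+\omega_N\big)^2\leq C\omega_N^2 .
\]
The same holds for $(-\infty,-N]$. Now \eqref{crude} gives
$H(\Phi_{\vartheta^Ja},\Phi_0)\leq C\omega_N$, and so
\[
\mathsf d(\Phi_a,\Phi_0)\leq\chi:=C\log^2N/\sqrt N .
\]

We pass from half-lines to the Hellinger distance through level sets, as in the
reverse data processing inequalities of \cite{PJL24}. By convexity of $\ell_a$, the
set $\{\sqrt{\ell_a}>1+s\}$ with $s>0$ consists of at most two half-lines $I$. Each
satisfies $\sqrt{\Phi_a(I)}\geq(1+s)\sqrt{\Phi_0(I)}$. Hence
$\Phi_0(I)\leq\chi^2/s^2$, and for $s=1$ also $\Phi_a(I)\leq4\chi^2$. It follows that
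\[
\int(\sqrt{\ell_a}-1)_+^2\ud\Phi_0
\leq8\chi^2+\int_0^12s\min\{1,2\chi^2/s^2\}\ud s\leq\frac{C\log^5N}N .
\]
By \eqref{negative} and \eqref{msmall}, $\int(1-\sqrt{\ell_a})_+^2\ud\Phi_0\leq C/N$.
Thus $Nh_N^2\leq C\log^5N$, which contradicts (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Part (i) follows from $\cS_N^*\leq W^*$ and Theorem~\ref{sup:dev}(ii).

For (ii), take $N$ so large that $\eta_N\geq2r_N$ and $\alpha+2\gamma_N<1$. This does
not involve the error laws. Let $q$ be the lower $(1-\alpha-2\gamma_N)$-quantile of
$\cS_N$. By Theorem~\ref{sup:comp}, with probability at least $1-\gamma_N$,
\[
\prob^*[\cS_N^*\leq q-2r_N]\leq\prob[\cS_N\leq q-r_N]+\gamma_N<1-\alpha .
\]
On this event $c_N^*+\eta_N\geq q$. The rejection probability is therefore at most
$\gamma_N+\prob[\cS_N>q]\leq\alpha+3\gamma_N$.

For (iii), let $F$ be the continuous distribution function of $\cS$. By
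Theorems~\ref{thm:null} and~\ref{sup:comp}, the conditional distribution function of
$\cS_N^*$ converges to $F$ in probability at each point, and hence uniformly. So
$F(c_N^*+\eta_N)\to1-\alpha$ in probability for any $\eta_N\to0$. Since $F(\cS_N)$ is
asymptotically uniform on $[0,1]$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Call the error law \emph{balanced} if the two windows of error increments have the
same law. The preceding three proofs use stationarity only through this property. If
the law is not balanced, the Cram\'er--Wold theorem gives a half-space with different
probabilities under the two window laws and with a boundary that is null under both.
In that case, under $H_0$ or whenever $G_N$ converges weakly to the point mass at
zero, there is $c>0$ with $\prob[\cS_N\geq c\sqrt N]\to1$.

Put $v=\Var(\eps_{1,2}-\eps_{1,1})$ and $B_N=\sum_i\delta_i^2$. Then
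$V_t=Nv+O_\prob(\sqrt N)$ for $t\neq\tau$. For $\tau<T$,
\[
V_\tau=Nv+B_N+O_\prob(\sqrt N+\sqrt{B_N}).
\]

Under $H_0$, Step 1 thus rejects with probability tending to zero. For a balanced law,
Step 2 is used with probability tending to one. Theorem~\ref{thm:boot}(iii) applies,
because errors that are affine in $t$ and have constant variance would have $v=0$. For
any other law, Step 3 is used with probability tending to one. Its size tends to
$\alpha$ by the central limit theorem and its conditional multiplier version.

Under the alternative we may pass to subsequences. If $B_N/(\sqrt N\log N)\to\infty$,
Step 1 rejects with probability tending to one. So assume $B_N=O(\sqrt N\log N)$. Then
$G_N$ converges weakly to the point mass at zero.

Suppose that \eqref{old} holds. The quantile in Step 3 is $O_\prob(\sqrt N)$ by
Chebyshev's inequality, so the test in that step is consistent. This settles laws that
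are not balanced. For balanced laws $\varphi_N$ is consistent as well, by
Theorem~\ref{thm:alt}(b), since $\max_i|\delta_i|\log^2N=o(\sqrt N)$.

Finally, under Assumption~\ref{A3}, Theorem~\ref{sup:dev}(i) and \eqref{crude} show
that with probability tending to one
\[
\cS_N\leq\sqrt N\sup_A\Big|\sqrt{\widehat Q_L(A)}-\sqrt{\widehat Q_R(A)}\Big|
\leq2\sqrt Nh_N+C\sqrt{\log N}\leq a\sqrt{B_N}+C\sqrt{\log N}\leq N^{1/3}.
\]
On this event $\widetilde\varphi_N$ rejects whenever $\varphi_N$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}]
\emph{Sufficiency.} Let $\ell_L,\ell_R$ be the densities of $Q_L,Q_R$ with respect to
$\pi$. If $\tau\in\{1,T-1\}$, one of them equals one and $H(Q_L,Q_R)=h_N$. Otherwise
they are functions of $\langle u_\tau,x\rangle$ and $\langle u_{\tau-1},x\rangle$,
whose correlation $\varrho$ under $\pi$ satisfies $|\varrho|<1$. By (F3),
\[
H^2(Q_L,Q_R)\geq\Var_\pi(\sqrt{\ell_L}-\sqrt{\ell_R})
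\geq(1-|\varrho|)(\Var_\pi\sqrt{\ell_L}+\Var_\pi\sqrt{\ell_R})
\geq\tfrac12(1-|\varrho|)h_N^2 .
\]
The last step uses $\Var_\pi\sqrt{\ell_L}=1-(1-H^2(Q_L,\pi)/2)^2$ and its analogue for
$\ell_R$.

Put $f=(\ell_L-\ell_R)/(\ell_L+\ell_R)$ and
$\Lambda=\int f^2\ud(Q_L+Q_R)\geq H^2(Q_L,Q_R)$. Let $X_i=(f(L_i)-f(R_i))/4$, so that
$|X_i|\leq1/2$. We use the standard betting test, which rejects if
$\sum_i\log(1+X_i)\geq N\Lambda/16$. Under $H_0$ and Assumption~\ref{A1},
$\E\prod_i(1+X_i)=1$. The worst-case size is thus at most $e^{-N\Lambda/16}$.

Under the alternative, $\E X_i=\Lambda/4$ and $\E X_i^2\leq\Lambda/8$. For
$|x|\leq1/2$ we have $\log(1+x)\geq x-x^2$ and $|\log(1+x)|\leq2|x|$. So each summand
has mean at least $\Lambda/8$ and variance at most $\Lambda/2$, and the power is at
least $1-128/(N\Lambda)$. Hence $Nh_N^2\to\infty$ implies detectability.

\emph{Necessity and (ii).} Let $P$ and $Q$ be the laws of
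$[D_{1,1},\ldots,D_{1,d+1}]^\top$ without and with the change. We first verify
\eqref{poincare}. Extend $P$ to a stationary Gaussian Markov chain of order $d$, using
the conditional law of the last coordinate given the first $d$. Let $W_j$ be the block
of $d$ terms starting at time $j$. The innovation variance is positive, so
$(W_1,W_{d+1})$ is nonsingular. By (F3) there is $\varrho'<1$ with
\[
2(1-\varrho')\Var_\pi f\leq\E(f(W_1)-f(W_{d+1}))^2\leq d^2\,\E(f(W_1)-f(W_2))^2 .
\]
This is \eqref{poincare}.

Under $P$, the density $\ell=\mathrm dQ/\mathrm dP$ is distributed as $\ell_s(Z)$ for a
fixed $s>0$. By Markov's inequality, \eqref{negative} and Theorem~\ref{sup:dec},
\[
P(\ell<1/2)\leq Cm(G_N)^2\leq C\sup_y\Delta(y)^2\leq Ch_N^2 .
\]
Theorem~\ref{sup:near} now provides stationary errors whose increments have a law
$S_N$ with $H(Q,S_N)\leq Ch_N+1/N$. We give these errors to all panels under $H_0$.

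Under both hypotheses, draw the $\mu_i$ independently and uniformly from $[-b,b]$. As
$b\to\infty$ with $N$ fixed, the joint law of $Y_{i,1}$ and the increments differs by
$o(1)$ in total variation from the product of this uniform law and the law of the
increments. For every test it follows that
\[
\text{power}-\text{worst-case size}\leq\tfrac12\|Q^{\otimes N}-S_N^{\otimes N}\|
\leq\big\{1-(1-H^2(Q,S_N)/2)^{2N}\big\}^{1/2}.
\]
The right side tends to zero if $Nh_N^2\to0$. It stays away from one along any
subsequence on which $Nh_N^2$ is bounded.

\emph{Errors that are iid in time.} Windows of error increments that start $d+1$ steps
apart are independent, so \eqref{poincare} holds with $K=(d+1)^2/2$. The positive
density gives $Q\ll P$, and $G_N(\{0\})\geq1/2$ gives $\ell\geq1/2$. The lower bound
follows as above. The proof of sufficiency for $\tau\in\{1,T-1\}$ did not use
normality.
\end{proof}

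\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Theorem~\ref{sup:dec} gives $m(G_N)\leq Ch_N$. Conversely,
$\E(e^{sZ-s^2/2}-1-sZ)^2=e^{s^2}-1-s^2$. By Minkowski's inequality and the bounded
support,
\[
h_N\leq\|\ell_a-1\|_{L^2(\Phi_0)}
\leq a\Big|\int x\ud G_N\Big|+C\int x^2\ud G_N\leq Cm(G_N),
\]
where $C$ now also depends on the interval. Apply Theorems~\ref{thm:period},
\ref{thm:alt}(a) and~\ref{thm:boot}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
The calculation of the exponents is classical \cite{Ing97,DJ04}. Put $s=a^2r$.

Let $s>\rho^*(\beta)$. Decreasing $r$ enlarges $\mathcal D_N(\beta,r)$, so we may assume
$s<1$. Take any sequence of vectors from these sets. Put $q=\min\{4s,1\}$ and
$B=\{|z|>\sqrt{2q\log N}\}$. The probability $\prob[Z+x\in B]$ increases with $|x|$, so
\[
p_0:=\Phi_0(B)=N^{-q+o(1)},\qquad
g:=\Phi_a(B)-p_0\geq N^{-\beta-(\sqrt q-\sqrt s)^2+o(1)} .
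\]
Moreover, $h_N^2\geq(\sqrt{p_0+g}-\sqrt{p_0})^2\geq\min\{g,g^2/p_0\}/8$. If $s\leq1/4$,
then $\beta<3/4$. The exponents of $Ng$ and $Ng^2/p_0$ are then at least
$1-\beta-s>0$ and $1-2\beta+2s>0$. If $s>1/4$, they are at least
$1-\beta-(1-\sqrt s)^2>0$ and twice this number. So $Nh_N^2$ grows like a power of $N$
or faster, and Theorem~\ref{thm:alt}(c) applies.

Let $s<\rho^*(\beta)$. Let the $\delta_i$ be iid, equal to $\sqrt{2r\log N}$ with
probability $\epsilon=2N^{-\beta}$ and to zero otherwise. Their vector lies in
$\mathcal D_N(\beta,r)$ with probability tending to one. We have
$\ell_a=1-\epsilon+\epsilon\lambda$, where $\int\lambda^q\ud\Phi_0=N^{q(q-1)s}$. For
$1\leq q\leq2$,
\[
(\sqrt{\ell_a}-1)^2\leq\epsilon^2+\min\{\epsilon\lambda,(\epsilon\lambda)^2\}
\leq\epsilon^2+(\epsilon\lambda)^q .
\]
Hence $Nh_N^2\leq4N^{1-2\beta}+4N^{1-q\beta+q(q-1)s}$. For $s\leq1/4$ take $q=2$, and the
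last exponent is $1-2\beta+2s<0$. For $s>1/4$ take $q=1/\sqrt s$, and it is
$\{1-\beta-(1-\sqrt s)^2\}/\sqrt s<0$. Theorem~\ref{thm:period}(ii) completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sup:dev}]
(i) This is the relative deviation argument of Vapnik and Chervonenkis \cite{Vap98}.
We give it because the panels need not be identically distributed. Let
$n(B)=N\widehat Q_L(B)$ and $\bar n(B)=NQ_L(B)$, and let $n'(B)$ be the count in an
independent copy of the sample. For $\bar n>0$ we have
$\E(\sqrt{n'}-\sqrt{\bar n})^2\leq\Var n'/\bar n\leq1$. So for each $B$,
$|\sqrt{n'}-\sqrt{\bar n}|\leq2$ with probability at least $3/4$. Hence
\[
\tfrac34\,\prob\big[\exists B:|\sqrt n-\sqrt{\bar n}|>x+2\big]
\leq\prob\big[\exists B:|n-n'|>x\sqrt{n+n'}\big]\leq(2N+1)^Ce^{-x^2/2}.
\]
For the last step, swap each observation with its copy at random, and use Hoeffding's
inequality and (F1). Take $x=C\sqrt{\log N}$, and repeat the argument for the right
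windows.

(ii) Let $v_A=N^{-1/2}(k_i(A))_{i\leq N}$. Then $|v_A|^2\leq2\hp(A)$ and
$|v_A-v_B|^2\leq4\hp(A\triangle B)$. For $j\geq1$, take the vectors $v_A$ with
$e^{-j}<\hp(A)\leq e^{1-j}$, together with $0$. This set has diameter at most
$Ce^{-j/2}$. By (F1), its covering numbers are at most $(C/s)^C$. By (F2) with
$u=x\sqrt j$, all these $A$ satisfy $|U_N^*(A)|\leq Cx\sqrt{je^{-j}}$, except with
conditional probability $2e^{-jx^2}$. They also satisfy
$\hp(A)(2-\log\hp(A))\geq je^{-j}$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sup:comp}]
We use the smooth maximum, as in \cite{CCK13}, and Hoeffding's device of two
independent randomizations \cite{Hoe52}. It suffices to consider large $N$.

\emph{Reduction to finitely many sets.} Here $Q_L=Q_R=p$. There is an event $\Omega_N$
for the data and the signs, of probability at least $1-3/N$, on which the bounds of
Theorem~\ref{sup:dev}(i) hold and
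\begin{equation}\label{both}
|U_N(A)|+|U_N^*(A)|\leq C\sqrt{\hp(A)\log N}\qquad(A\in\cA).
\end{equation}
For $U_N$ this follows from those bounds. For $U_N^*$ it follows from Hoeffding's
inequality and (F1). We work on $\Omega_N$ and put $\theta=N^{-1/6}$.

If $p(A)\leq\theta$, then $\hp(A)\leq4\theta$. By \eqref{both}, such sets contribute at
most $C/\sqrt{\log N}$ to either supremum. If $\cB$ contains no other sets, the claim
follows. Otherwise choose, among the sets of $\cB$ with $p(A)>\theta$, a maximal family
$A_1,\ldots,A_M$ with $p(A_j\triangle A_l)>1/N$ for $j\neq l$. It is nonrandom, and
$M\leq N^C$ by (F1).

Each $A\in\cB$ with $p(A)>\theta$ has some $j$ with $p(A\triangle A_j)\leq1/N$. Then
\[
\hp(A\triangle A_j)\leq C\log N/N,\qquad|\hp(A)-p(A_j)|\leq C\sqrt{\log N/N}.
\]
In particular, $|U_N(A)-U_N(A_j)|\leq C\log N/\sqrt N$ and $\hp(A)\geq\theta/2$. Using
$|(1/w)'(x)|\leq x^{-3/2}$ and \eqref{both}, we get
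\[
\Big|\frac{U_N(A)}{w(\hp(A))}-\frac{U_N(A_j)}{w(p(A_j))}\Big|\leq CN^{-1/4}\log N .
\]
The same bound holds for $U_N^*$.

Let $X_i\in\R^M$ have coordinates $k_i(A_j)/(\sqrt Nw(p(A_j)))$. These vectors are
independent and centered, and their coordinates are bounded by $N^{-5/12}$. With
$b=\log^2N$, put $F(z)=b^{-1}\log\sum_j(e^{bz_j}+e^{-bz_j})$. Then
$0\leq F(z)-\max_j|z_j|\leq C/\log N$. Thus, on $\Omega_N$,
\begin{equation}\label{approx}
\Big|\cS_N(\cB)-F\Big(\sum_iX_i\Big)\Big|
+\Big|\cS_N^*(\cB)-F\Big(\sum_i\xi_iX_i\Big)\Big|\leq s_N:=\frac C{\sqrt{\log N}} .
\end{equation}

\emph{Comparison.} For $y\in\R$ choose a smooth $g$ with
$\one_{(-\infty,y]}\leq g\leq\one_{(-\infty,y+s_N]}$ and $|g^{(l)}|\leq Cs_N^{-l}$ for
$l\leq3$. Put $\Psi=g\circ F$. For $1\leq l\leq3$, the absolute values of the partial
derivatives of $F$ of order $l$ sum to at most $Cb^{l-1}$. So the corresponding sums of
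order three for $\Psi(z)$ and for $\Psi(z)\Psi(z')$ are at most $(\log N)^C$.

Let $\xi_i'$ and $X_i'$ be independent copies of the signs and of the vectors. The
pairs $(\xi_iX_i,\xi_i'X_i)$ and $(X_i,X_i')$ are centered and have the same covariance
matrix. Replace one by the other for $i=1,\ldots,N$ in turn, and expand to third order.
The expectations of $\Psi(z)$ and of $\Psi(z)\Psi(z')$ at the sums change in total by
at most $\epsilon_N=N\cdot N^{-5/4}(\log N)^C$.

Write $\Theta=\E^*\Psi(\sum_i\xi_iX_i)$ and $\theta_0=\E\Psi(\sum_iX_i)$. We have shown
that $|\E\Theta-\theta_0|\leq\epsilon_N$ and $|\E\Theta^2-\theta_0^2|\leq\epsilon_N$.
Hence $\E(\Theta-\theta_0)^2\leq3\epsilon_N$. By Markov's inequality,
$|\Theta-\theta_0|\leq\epsilon_N^{1/3}$ and $\prob^*[\Omega_N^c]\leq N^{-1/2}$, except
with probability $3\epsilon_N^{1/3}+3N^{-1/2}$. Apply this with $y=x+s_N$ and with
$y=x-2s_N$. Together with \eqref{approx}, it gives the two inequalities with
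$r_N=3s_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sup:dec}]
Choose $b>0$ such that the characteristic function of $\zeta$ has no zero in
$[-3b,3b]$. The functions
\[
f_1(x)=\Big(\frac{\sin bx}{bx}\Big)^2,\qquad f_2(x)=f_1(x)\frac{\sin bx}b
\]
are integrable, and their Fourier transforms are supported in this interval. Let $\phi$
be the standard normal density, and let $q$ be the density of $Z-\zeta$, where $Z$ has
density $\phi$ and is independent of $\zeta$. By (F4), $f_j=q*g_j$ with $g_j\in L^1$.

Put $v_j=\phi*g_j$. Then $f_j(x)=\E v_j(x+\zeta)$ for all $x$, since both sides are
continuous. Also $v_j'=\phi'*g_j$ is integrable. By Fubini's theorem,
\[
\Big|\int f_j\ud G-f_j(0)\Big|=\Big|\int v_j'(y)\Delta(y)\ud y\Big|\leq C\sup_y|\Delta(y)| .
\]
Finally, $\psi^2\leq C(1-f_1)$ and $|\psi-f_2|\leq C\psi^2$ on $\R$. The first
inequality bounds $\int\psi^2\ud G$, and the second then bounds $|\int\psi\ud G|$.
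\end{proof}

\begin{proof}[Proof of Theorem~\ref{sup:near}]
We cancel $\partial Q$ by two corrections. The first is of order $\kappa$ in $L^2(P)$.
The second has mass of order $\kappa^2$. Both are of order $\kappa$ in the Hellinger
distance.

\emph{Step 1: splitting $\partial Q$.} Let $\ell_L,\ell_R$ be the densities of
$Q_L,Q_R$ with respect to $\pi$. For $x\geq0$,
\[
|\min\{x,4\}-1|\leq3|\sqrt x-1|,\qquad(x-4)_+\leq4(\sqrt x-1)^2 .
\]
Put $g_0=\min\{\ell_L,4\}-\min\{\ell_R,4\}$. Then $\|g_0\|_{L^2(\pi)}\leq6\kappa$ and
$\|\partial Q-g_0\pi\|\leq4\kappa^2$. Since $\partial Q$ has total mass zero,
$|\int g_0\ud\pi|\leq4\kappa^2$. The centered function $g=g_0-\int g_0\ud\pi$ thus
satisfies
\[
\|g\|_{L^2(\pi)}\leq6\kappa,\qquad\|\partial Q-g\pi\|\leq8\kappa^2 .
\]

\emph{Step 2: the first correction.} Consider the linear functional that maps
$f(x_L)-f(x_R)$ to $\int fg\ud\pi$, for $f\in L^2(\pi)$. By \eqref{poincare}, it is well
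defined on this subspace of $L^2(P)$ and has norm at most $6\sqrt K\kappa$. The Riesz
theorem gives $v\in L^2(P)$ with
\[
\partial(vP)=g\pi,\qquad\|v\|_{L^2(P)}\leq C\kappa .
\]
Let $B=\{|v|\leq1/2,\ \ell\geq1/2\}$. Then $P(B^c)\leq C\kappa^2$, and the
Cauchy--Schwarz inequality gives $\int_{B^c}|v|\ud P\leq C\kappa^2$. The measure
$M=(\ell-v\one_B)P$ is nonnegative, and
\[
H^2(Q,M)\leq\int_B\frac{v^2}\ell\ud P\leq C\kappa^2,\qquad
\|\partial M\|\leq8\kappa^2+2\int_{B^c}|v|\ud P\leq C\kappa^2 .
\]

\emph{Step 3: the second correction.} Since $\partial M$ has total mass zero, we can
write $\partial M=\gamma(\nu_+-\nu_-)$ with probabilities $\nu_\pm$ and
$0\leq\gamma\leq C\kappa^2$. Take independent vectors $(X_1,\ldots,X_d)\sim\nu_-$ and
$(X_{d+1},\ldots,X_{2d})\sim\nu_+$, and put
\[
M'=\gamma\sum_{j=1}^d\operatorname{Law}(X_j,\ldots,X_{j+d}).
\]
The sum defining $\partial M'$ telescopes to $\gamma(\nu_--\nu_+)$. So $M''=M+M'$
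satisfies $\partial M''=0$. Also $H^2(M,M'')\leq d\gamma$, and thus
$H(Q,M'')\leq C\kappa$.

Let $S'=M''/\|M''\|$, or $S'=P$ if $M''=0$. Then
$H(S',M'')=|1-\|M''\|^{1/2}|\leq H(Q,M'')$. Hence $S'$ is a probability with
$S'_L=S'_R$ and $H(Q,S')\leq C\kappa$.

\emph{Step 4: from increments to errors.} Since $S'_L=S'_R$, the conditional law under
$S'$ of the last coordinate given the first $d$ defines a stationary Markov chain
$(X_t)_{t\in\mathbb Z}$ of order $d$. Its blocks of length $d+1$ have law $S'$.

Let $J$ be uniform on $\{0,\ldots,n-1\}$ and independent of the chain. Let $b(t)$ be the
largest integer that is at most $t$ and congruent to $J$ modulo $n$. The sequence
\[
\eps_t=\sum_{s=b(t)}^{t-1}X_s
\]
is strictly stationary, and $\eps_{t+1}-\eps_t=X_t$ unless $t+1\equiv J\pmod n$. The law
$S$ of its first $d+1$ increments therefore satisfies
$H^2(S,S')\leq\|S-S'\|\leq2(d+1)/n$. Taking $n$ large completes the proof.
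\end{proof}

\end{document}
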